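# A Sparse, Connected, and Complete Graph Representation of Point Clouds without Genericity

Claude

*Autonomous unpublished manuscript*

## Abstract

An invariant graph neural network (GNN) knows a molecule only through the graph it is given. Wang et al. (2025) constructed connected graphs with edge-to-node ratio at most 3 on which a depth-one GNN separates *generic* 3D point clouds, using edge lengths, dihedral angles, and distances to the centroid. They asked whether genericity can be removed. We show that for their graph it cannot, at any depth. We then give a new construction with the same ratio, the same depth, and the same $\mathcal O(m\log m)$ cost for $m$ points. On our graphs, edge lengths alone separate *all* point clouds with at least $m_0$ points, where $m_0$ is an absolute but very large constant, and generic clouds of every size. Below $m_0$, all clouds are separated once nodes and edges carry a 32-bit integer tag. The number of edges is optimal up to an additive 6.

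## 1 Introduction

Learning from a molecule with a GNN begins by turning atomic coordinates into a graph. The graph should be sparse, since every edge costs a message, and connected, so that information can reach every atom. It should also retain enough geometry for different shapes to produce different outputs.

Wang et al. (2025) met these requirements for generic point clouds with the spherical convex hull (SCHull) graph. Their Theorem 3.6 says that one round of maximally expressive message passing on this graph separates clouds with algebraically independent coordinates. That hypothesis excludes every cloud with a symmetry, a repeated distance, or four coplanar points, and they leave the non-generic case open.

Removing the hypothesis faces three difficulties. First, more edges do not solve the problem: distance-based message passing is incomplete even on the complete graph (Pozdnyakov & Ceriotti, 2022). Second, the graph must share the symmetries of the cloud, so edges can only be added in whole orbits. Third, one round gives each node an unordered list of lengths, with no indication of which length leads to which neighbor.

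Our approach treats the *choice* of the graph as a source of information. The edge lengths supply the continuous parameters of the cloud, and the pattern of edges supplies the missing discrete data.

### 1.1 Our Contributions

We introduce the Orbit Skeleton (OSkel) graph and prove the following.

- OSkel graphs are equivariant, connected, and have at most $3m$ edges, for every point cloud (Proposition 3.2).
- SCHull fails on a pair of 24-point clouds at every depth (Proposition 3.3).
- On OSkel graphs, a depth-one GNN that reads only edge lengths separates all sufficiently large clouds. With bounded integer tags it separates the remaining ones (Theorem 3.4).
- Any construction relying on lengths alone needs $3m-6$ edges. In $\mathbb R^4$, equivariance and connectivity can force $m^2/4$ edges (Propositions 3.7 and 3.8).

### 1.2 Organization

Section 2 fixes notation and reviews earlier results. Section 3 describes the construction and states its guarantees. The appendices contain the full specification and all proofs.

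## 2 Background and Some Related Works

**Point clouds and graph constructions.** A *point cloud* $X$ is a set of $m\ge3$ distinct points of $\mathbb R^3$, each with a feature $f_x\in\mathbb R^{n_f}$. The features may all be equal. An *isomorphism* is a rigid motion in $\mathrm E(3)$ that maps one cloud onto another and preserves features. A cloud is *generic* if its coordinates are algebraically independent over $\mathbb Q$. A graph construction is *equivariant* if isomorphisms preserve its edges and attributes. Tuples are ordered lexicographically.

**Message-passing GNNs and stars.** We use the model of Wang et al. (2025):
$$f_x^{(t+1)}=\mathrm{UPD}\Big(f_x^{(t)},\mathrm{AGG}\{\!\!\{(f_x^{(t)},f_y^{(t)},e_{xy})\mid y\in\mathcal N_x\}\!\!\}\Big),\qquad s^{\rm global}=\mathrm{Readout}\{\!\!\{f_x^{(T)}\}\!\!\}.$$
The GNN is *maximally expressive* if these three functions are injective. It *uses lengths only* if $f_x^{(0)}=f_x$ and $e_{xy}=\|x-y\|$. The *star* of $x$ consists of $f_x$ and the multiset of *entries* $(\|x-y\|,f_y)$, $y\in\mathcal N_x$. At depth $T=1$, the output of a maximally expressive GNN determines the multiset of stars, and in particular $m$. If nodes and edges carry tags, we append them to $f_x$ and $e_{xy}$ and speak of *tagged stars*.

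**Existing separation guarantees.** SCHull projects the cloud to the unit sphere about its centroid and takes the edge graph of the convex hull. Its attributes are the original edge lengths, the dihedral angles of the hull, and the distances to the centroid. Table 1 compares its guarantee with others.

Table 1: Separation guarantees for clouds of $m$ points in $\mathbb R^3$.

| Result | Graph | Geometric input | Clouds separated |
|---|---|---|---|
| Delle Rose et al. (2023); Hordan et al. (2024) | complete, with features on pairs | lengths | all |
| Dym et al. (2026) | complete | vectors | all |
| Sverdlov & Dym (2025) | generically globally rigid | lengths | generic |
| Wang et al. (2025) | $\le3m-6$ edges | lengths, dihedral angles, radii | generic |
| Skeleton (this paper) | $\le3m-6$ edges | lengths, integer tags | all |
| OSkel (this paper) | $\le3m$ edges | lengths | all if $m\ge m_0$; generic for every $m$ |

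On connected sparse graphs, maximally expressive *equivariant* GNNs also separate all clouds, with a depth that may grow with the diameter (Joshi et al., 2023; Sverdlov & Dym, 2025). Another route is to give the network canonical coordinates or a canonical form as input (Baker et al., 2024; Cen et al., 2025). We also compute a canonical pose, following Atkinson (1987), Alt et al. (1988), and Kim & Rote (2016), but we use it only to make discrete choices.

Counting edges by orbits is standard in the rigidity theory of symmetric frameworks (Connelly et al., 2009; Cruickshank et al., 2026), where the graph is given in advance. Our use of the hull graph of points on a sphere follows Wang et al. (2025).

**Finite symmetry groups.** We use the classification of finite groups $\Gamma\subset\mathrm O(3)$ (Conway & Smith, 2003). If the rotation subgroup is not cyclic, it contains half-turns about two distinct axes. The rays from the origin that are fixed by a nontrivial rotation form at most three orbits. Let $q$ be the largest order of a rotation in $\Gamma$.

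- If $q\le11$, then $|\Gamma|\le120$, there are at most 84 possible conjugacy classes, and $\Gamma$ has at most 15 mirrors and 31 axes.
- If $q\ge12$, then $\Gamma$ is conjugate to one of $C_q,C_{qv},C_{qh},S_{2q},D_q,D_{qh},D_{qd}$. In suitable cylindrical coordinates its elements act by $(\theta,z)\mapsto(\pm\theta+c,\pm z)$ with $c\in\frac\pi q\mathbb Z$. Those with signs $(+,+)$ are the powers of the rotation $r$ by $2\pi/q$. Hence $|\Gamma|\le4q$.

We fix one standard group in each conjugacy class, in these coordinates when $q\ge12$.

**Two classical tools.** The edge graph of a convex polyhedron determines its faces (Whitney, 1932). A convex polygon inscribed in a circle is determined by its cyclic sequence of side lengths (Pinelis, 2005). Combinatorially equivalent convex polyhedra with congruent corresponding faces are congruent (Cauchy, 1813). Together these give:

**Theorem 2.1.** *A convex polygon or polyhedron inscribed in a sphere is determined, with its vertex labels and up to congruence, by its edge graph and edge lengths.*

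**Theorem 2.2** (Erdős & Szekeres, 1935). *Every sequence of $t^2$ elements of a totally ordered set has a weakly monotone subsequence of length $t$.*

## 3 Main Results

We describe the construction first, then its sparsity and connectivity, and finally its separation power.

### 3.1 OSkel – A Graph Construction for Arbitrary Point Clouds

**Step 1: Compute a canonical pose.** We move $X$ to a position that depends only on its isomorphism class. If $X$ is not collinear, its symmetry group $\Gamma$ is finite, and we arrange for it to be a standard group. All later choices are deterministic functions of this posed cloud, and the resulting graph is invariant under its symmetries. Two isomorphisms onto the posed cloud differ by a symmetry, so the construction is equivariant.

Collinear clouds are handled directly. If reversing the line is not a symmetry, we connect every other point to the first endpoint. Otherwise we connect the two endpoints, and connect every other point to its nearer endpoint (the midpoint to both). Tags record the case and mark the endpoints used. Steps 2 and 3 concern non-collinear clouds.

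**Step 2: Build a tagged skeleton.** We choose a representative of each orbit and attach the orbits to a small core.

**Lemma 3.1.** *Every non-collinear cloud $X$ has a $\Gamma$-invariant graph $\mathrm{Sk}(X)$, with $\Gamma$-invariant tags in $\{0,\dots,2^{32}-1\}$ on nodes and edges, and a union $K$ of at most five orbits (the core), with the following properties.*

1. *The subgraph on $K$ is connected and has at most $3|K|-6$ edges. Every other orbit $O$ is adjacent only to $K$ and itself, each of its points has a neighbor in $K$, and at most $3|O|$ edges meet $O$.*
2. *Each orbit $O$ has a record, consisting of its feature, its tag, and the tags and lengths of at most five edge orbits inside $K\cup O$ that meet $O$. Every edge orbit occurs in a record. The tagged stars determine $q$ and all records.*
3. *There is an orthonormal frame, the base frame, in which $q$ and the core records determine the action of $\Gamma$ and the coordinates of the core representatives. Together with the record of any other orbit, they determine the coordinates of its representative.*
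4. *The representatives have at most 64 different stabilizers.*

If $m<m_0$, the OSkel graph is $\mathrm{Sk}(X)$.

**Step 3: Replace the tags by edges.** If $m\ge m_0$, we discard the tags. There are two cases, separated by an absolute constant $k_0$.

*At least $k_0$ orbits.* We keep the skeleton on boundedly many orbits and rewire the others into blocks of bounded size. A block has four *hubs* and many *leaves*. Each hub is adjacent to three reference points, and each leaf to three hubs. The leaves are chosen so that their distances to every hub are monotone in one common order, so sorting the hubs' stars matches up the three distances of each leaf. Only a bounded amount of data per block is then missing, and we encode it in the degrees of the hubs.

*Fewer than $k_0$ orbits.* Here $X$ consists of a few large coaxial regular polygons and a few points on their axis. We keep the skeleton and add one orbit of short edges, whose length identifies the discarded tags.

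**Computational complexity.** The construction takes $\mathcal O(m\log m)$ operations on a real RAM in which rounding, elementary functions, and roots of polynomials of bounded degree have unit cost. The implied constant in Step 3 is very large.

### 3.2 Connectivity and Sparsity of OSkel Graphs

**Proposition 3.2.** *The OSkel graph of every point cloud is connected and has at most $3m$ edges. It has at most $3m-6$ edges unless $m\ge m_0$ and the cloud has fewer than $k_0$ orbits.*

No assumption on the position of the points is made. They may be coplanar, lie at the centroid, or share a ray from it.

### 3.3 Completeness of OSkel Graphs and GNNs' Separation Power

We first answer the question of Wang et al. (2025) for their own graph. The example is a classical pair of polyhedra (Johnson, 1966).

**Proposition 3.3.** *The vertex sets of the rhombicuboctahedron and the pseudo-rhombicuboctahedron with equal edge length are not isomorphic, and each has distinct, well-defined spherical projections. No GNN of any depth distinguishes their attributed SCHull graphs.*

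Our main theorem shows that a different graph of the same sparsity avoids such failures.

**Theorem 3.4.** *There is an absolute constant $m_0$ with the following property. Let $F$ be a maximally expressive GNN of depth $T=1$, applied to OSkel graphs.*

1. *Using lengths only, $F$ distinguishes any two non-isomorphic point clouds with at least $m_0$ points.*
2. *Using lengths only, $F$ distinguishes any two non-isomorphic generic point clouds of any size.*
3. *Using lengths and tags, $F$ distinguishes any two non-isomorphic point clouds with fewer than $m_0$ points. If Step 3 is omitted, this holds for all sizes.*

*Remark* 3.5. Part 2 recovers the conclusion of Theorem 3.6 of Wang et al. (2025) without dihedral angles or radii. Parts 1 and 3 remove its genericity hypothesis.

*Remark* 3.6. Sverdlov & Dym (2025) prove that distance-based GNNs fail on a fixed graph that is not generically globally rigid. This does not conflict with Theorem 3.4. An OSkel graph may have other realizations with the same lengths, but the construction assigns different graphs to those clouds.

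### 3.4 Some Further Discussions

The edge count in Proposition 3.2 cannot be lowered by more than 6.

**Proposition 3.7.** *Fix $m\ge4$. Suppose that a measurable rule assigns a graph to every featureless cloud of $m$ points, and that some GNN of any depth, using lengths only, separates all non-isomorphic such clouds. Then almost every cloud receives at least $3m-6$ edges.*

The restriction to three dimensions is also necessary.

**Proposition 3.8.** *For every even $m\ge6$, there is a cloud of $m$ points in $\mathbb R^4$ to which every equivariant construction of connected graphs assigns at least $m^2/4$ edges.*

## 4 Concluding Remarks

For large point clouds in $\mathbb R^3$, one round of distance messages along at most $3m$ edges gives complete separation, and almost no edge can be saved. The result has limitations. Our $m_0$ is far beyond any molecular size, so for realistic non-generic inputs the guarantee relies on the tags. We do not know whether lengths alone suffice for every $m$. Like SCHull, the construction is discontinuous in the coordinates, and we make no claim about its empirical performance.

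## A The Tagged Skeleton

This appendix proves Lemma 3.1. Unspecified choices are resolved lexicographically in the canonical pose.

### A.1 Conventions, Tags, and Records

Write $\Gamma_x$ for the stabilizer of $x$ and $L_x$ for its fixed subspace. To *join* $x$ to $y$ means to add all edges $\{gx,gy\}$, $g\in\Gamma$. This adds at most $|\Gamma|$ edges, and at most $|\Gamma|/2$ if a nontrivial element preserves $\{x,y\}$. If $y\notin\Gamma x$, it adds $|\Gamma_xy|$ edges per point of $\Gamma x$.

The core orbits are numbered, and an initial, non-collinear part of the core is called the *base*. Every edge orbit is created by joining a representative $x$ to a point $gy$, where $y$ is $x$ itself or the representative of an earlier core orbit. All core orbits count as earlier than all other orbits. The edge orbit is entered in the record of $\Gamma x$. Its tag names $g$ when $q\le11$, and its role in Section A.3 when $q\ge12$.

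In each case below we verify the edge counts and two claims.

- **(i)** The lengths within the base leave at most eight possibilities for the base, up to congruence, with its points labeled as images $gy$ of representatives.
- **(ii)** Once $\Gamma$ and the earlier core orbits are located, the lengths in any further record leave at most eight positions in $L_x$ for its representative $x$.

The tag of a node lists:

- the conjugacy class of $\Gamma$, or only its family if $q\ge12$ (7 bits);
- the case of the construction (5 bits);
- the orbit's number in the core, if any (3 bits);
- the stabilizer of its representative (6 bits);
- the index of the correct possibility in (i) or (ii), in a fixed order (3 bits);
- one reflection bit.

The base frame comes from Gram–Schmidt applied to the first non-collinear triple of base points in the order of their labels, with the cross product as third axis. By (i), the coordinates of the base in this frame are known up to a common sign of the third coordinate, which the reflection bit supplies. Each $g\in\Gamma$ is then determined by its determinant and the images of the triple. With (ii), this proves part 3.

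For part 2, the core numbers show which entries of a tagged star belong to the record. If $q\ge12$, then $q$ is the size of the first core orbit divided by 1, 2, or 4, and the tag determines the divisor.

For part 4, note that $\Gamma_x$ is determined by $L_x$. If $q\le11$, there are at most $1+15+31+1=48$ possibilities. If $q\ge12$, off-axis representatives will have $0\le\theta<2\pi/q$. An element reversing $\theta$ can fix such a point only at the four multiples of $\pi/2q$ in this range. This leaves at most 16 stabilizers, including those of axis points, and they can be named independently of $q$.

### A.2 Groups with $q\le11$

**The base.** If some orbit is non-collinear, choose one, say $B=\Gamma a$, and put $n=|B|$. Its centroid is fixed by $\Gamma$, and we take it as the origin.

*Case 1: every orbit is collinear.* Orbits lie on spheres, so each has at most two points. Hence some non-collinear union of orbits has three or four points. Take it as the base, with the complete graph. Claim (i) and the edge count are immediate.

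We make two special choices. If $\Gamma$ is trivial, then $X$ is not planar, and we take three vertices of a facet of $\operatorname{conv}X$. If $\Gamma$ is generated by one reflection whose mirror meets $X$, we take a three-point base containing a point of the mirror. This is clearly possible if $X$ lies in the mirror. Otherwise, some point of $X$ on the mirror and some two-point orbit are non-collinear, or else $X$ would lie on one normal line.

*Case 2: $B$ is planar, or $0\notin X$.* The base is $B$, with the edge graph of $\operatorname{conv}B$. This graph is planar and vertex-transitive, so its degree is at most five. Theorem 2.1 gives (i). Regard a polygon as having two faces, one for each side. Then the number of edges is
$$3n-6-\sum_{\Phi}(|\Phi|-3),\tag{1}$$
where $\Phi$ ranges over the two-dimensional faces and $|\Phi|$ counts vertices.

*Case 3: $B$ is not planar and $0\in X$.* The base is $B\cup\{0\}$. Join $0$ to $a$, which gives $\|a\|$.

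Suppose the rotation subgroup is not cyclic, and let $t_1,t_2$ be half-turns about distinct unit axes $e_1,e_2$. Given $\|a\|$, the length $\|a-t_ia\|$ determines $|\langle a,e_i\rangle|$. If $\dim L_a=3$, join $a$ to $t_1a$ and $t_2a$. If $\dim L_a=2$, join $a$ to one $t_ia$ with $e_i\not\perp L_a$. If $\dim L_a=1$, add nothing. This adds at most $n$ edges and leaves at most eight positions for $a$.

Suppose the rotation subgroup is cyclic, with generator $r$. It is nontrivial because $n\ge4$, so $\Gamma$ preserves its axis. The improper elements reverse the axis, since otherwise $B$ would be planar. They therefore act by rotations on the perpendicular plane, and $\Gamma$ commutes with all rotations about the axis. Join $a$ to $ra$, adding at most $n$ edges. This gives the distance of $a$ from the axis, and hence its height up to sign, proving (i).

In both situations the base has at most $2n\le3(n+1)-6$ edges.

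**Remaining orbits with $\dim L_x=3$.** Join $x$ to three non-collinear base points. This costs three edges per point and leaves at most two positions.

**Remaining orbits with $\dim L_x=2$.** Here $\Gamma_x=\{1,s\}$ for a reflection $s$.

If $\Gamma=\Gamma_x$, join $x$ to a base point $b$ on the mirror, and to a base point whose projection to the mirror differs from $b$. This costs at most three edges and places $x$ on two circles in $L_x$ with different centers.

Otherwise choose $g\notin\Gamma_x$: arbitrarily if $s$ is central, and as a conjugate of $s$ if it is not. Choose a base point $b$ whose projection $b'$ to $L_x$ is nonzero. Join $x$ to $b$ and to $gx$. The edge $\{x,gx\}$ is preserved by $s$ or by $g$, so the total cost is at most $3|\Gamma|/2=3|\Gamma x|$.

The first length confines $x$ to a circle in $L_x$ centered at $b'$, and we may assume its radius is positive. The second prescribes the value of $Q(y)=\|y-gy\|^2$, a quadratic form that is nonzero on $L_x$. On the circle, $Q$ is a trigonometric polynomial of degree at most two. If its second harmonic vanishes, then $Q=\lambda\|\cdot\|^2$ on $L_x$ with $\lambda>0$, and the first harmonic is nonzero because $b'\ne0$. So $Q$ is not constant on the circle, and at most four positions remain.

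**Remaining orbits with $\dim L_x\le1$.** One distance to a located point leaves at most two positions, so only the edge count needs attention. In Case 1, join $x$ to any base point, at a cost of at most two edges per point. In Case 3, join $x$ to $0$.

In Case 2, a point $x\ne0$ lies on a ray fixed by a nontrivial rotation. If $x\in\operatorname{span}B$, let $\Phi(x)$ be the smallest face of $\operatorname{conv}B$ containing the point where this ray leaves it. The group $\Gamma_x$ preserves $\Phi(x)$ and fixes its centroid, so the ray passes through that centroid. If $x\notin\operatorname{span}B$, then $\Gamma_x$ fixes the components of $x$ along and normal to the plane of $B$, so $x$ is normal to it. Let $\Phi(x)$ be the side of the polygon facing $x$. In either situation, different rays have different faces.

For each of the at most three orbits of such rays that meet $X\setminus(B\cup\{0\})$, add one orbit $\Gamma x$ of these points to the core, and join $x$ to a vertex of $\Phi(x)$. Each new point receives at most $|\Phi(x)|$ edges. Any excess over three is covered by the term of its own face in (1). Join every other point of these rays outside $B$ to the new core point on its ray, at one edge per point.

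Finally, suppose $0\in X$, so that $B$ is planar. If the normal line contains a core point, join $0$ to it, using at most two edges. Otherwise put $0$ in the core and join it to $a$. The excess is covered by one of the two unused faces in (1). The core has at most five orbits, and part 1 follows.

### A.3 Groups with $q\ge12$

Choose off-axis representatives in the sector $0\le\theta<2\pi/q$. In each coset of $\langle r\rangle$, fix elements $g,rg,r^2g$ such that $rg$ moves the center of the sector to within $\pi/q$ of the opposite azimuth. Call them *far*. Under a far element, the image of any point of the sector differs in azimuth from every point of the sector by at least $\pi-5\pi/q\ge\pi/2$. Also fix an integer $s\in[q/4,q/2)$ coprime to $q$. One of $(q-1)/2$, $q/2-1$, $q/2-2$ qualifies.

Let $B=\Gamma a$ be a smallest off-axis orbit, with $n=|B|$ and $a=(\rho,\theta,z)$. If $X$ meets the axis, let $p$ be its highest point there, at height $h$. The base and the core both equal $B\cup\Gamma p$, or $B$ if there is no axis point. If $|\Gamma p|=2$, join $p$ to $-p$. Thus $h$ is known whenever $\Gamma$ reverses the axis.

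**Edges of the base.** We use the following joins.

- $\mathsf C$: join $a$ to $r^sa$. This adds $n$ edges.
- $\mathsf V$: join $a$ to its image under a far vertical reflection.
- $\mathsf Z$: join $a$ to $ga$ for a far element $g$ reversing $z$, taken to be a half-turn if $\Gamma$ has a horizontal one. The join $\mathsf Z'$ uses the far element $rg$.
- $\mathsf A$: join $p$ to $a$.

Table 2 lists every possible pair $(\Gamma,\Gamma_a)$. Its counts follow from the rules in Section A.1. In row 7, a $\mathsf V$-edge is preserved by a group of order four.

Table 2: Joins used in the base, with upper bounds on the number of edges they add.

| | $\Gamma$ (stabilizer of $a$) | No axis point | With axis points | Spare type |
|---|---|---|---|---|
| 1 | $C_q$ (trivial); $C_{qv}$ (vertical mirror) | $\mathsf C$: $n$ | $\mathsf{C,A}$: $2n$ | chord |
| 2 | $C_{qh}$ (horizontal mirror); $D_q$ (half-turn); $D_{qh}$ (order 4) | $\mathsf C$: $n$ | $\mathsf A$: $2n$ | chord |
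| 3 | $D_{qd}$ (half-turn) | $\mathsf{C,V}$: $2n$ | $\mathsf A$: $2n$ | chord |
| 4 | $C_{qh},S_{2q}$ (trivial); $D_{qh},D_{qd}$ (vertical mirror) | $\mathsf{C,Z}$: $2n$ | $\mathsf{C,A}$: $2n$ | chord |
| 5 | $D_q$ (trivial) | $\mathsf{C,Z,Z'}$: $2n$ | $\mathsf{Z,Z',A}$: $2n$ | chord |
| 6 | $C_{qv}$ (trivial) | $\mathsf{C,V}$: $3n/2$ | $\mathsf{C,V,A}$: $5n/2$ | mirror |
| 7 | $D_{qh}$ (horizontal mirror) | $\mathsf{C,V}$: $3n/2$ | $\mathsf{A,V}$: $5n/2$ | mirror |
| 8 | $D_{qh},D_{qd}$ (trivial) | $\mathsf{C,V,Z}$: $2n$ | $\mathsf{C,V,A}$: $5n/2$ | mirror |

The core has at most $5n/2+(|\Gamma p|-1)$ edges if $p$ exists, and at most $2n$ otherwise. Since $n\ge12$, this is at most $3|K|-6$. With axis points, the core is connected through $\Gamma p$. Without them, $\mathsf C$ connects each $\langle r\rangle$-orbit, and $\mathsf V,\mathsf Z$ connect these orbits to each other.

We verify (i). The azimuth $\theta$ must be found only in rows 5–8. Elsewhere it is given by the stabilizer, or can be normalized by a rotation commuting with $\Gamma$. The height $z$ must be found only in rows 4, 5, and 8. Elsewhere it is zero, or can be made zero by a translation commuting with $\Gamma$.

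Outside row 5, read the joins in the listed order. Each involves at most one new unknown:

- $\mathsf C$ gives $\rho$;
- $\mathsf V$ leaves at most four values of $\theta$;
- $\mathsf Z$ leaves at most two values of $z$;
- $\mathsf A$, of squared length $D=\rho^2+(z-h)^2$, leaves at most two values for whichever of $\rho,z,h$ is missing.

In row 5, put $\alpha=2\pi/q$ and $w=2\rho^2+4z^2$. The squared lengths of $\mathsf Z$ and $\mathsf Z'$ are
$$D_i=w-2\rho^2\cos(\varphi+i\alpha),\qquad i=0,1,$$
where $\varphi=c-2\theta$ for a known $c$. Without axis points, $\rho$ is known and $D_1-D_0=4\rho^2\sin\frac\alpha2\sin(\varphi+\frac\alpha2)$. This leaves at most four values of $\theta$, each with at most two values of $z$. With axis points, eliminating $\varphi$ gives
$$(w-D_0)^2+(w-D_1)^2-2\cos\alpha\,(w-D_0)(w-D_1)-4\rho^4\sin^2\alpha=0.$$
Substituting $\rho^2=D-(z-h)^2$ produces a quartic in $z$ with leading coefficient $4(1-\cos\alpha)^2\neq0$. Each root determines $\rho$ and $\varphi$, and hence at most two values of $\theta$. This proves (i).

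**Remaining orbits.** Join each other representative on the axis to $p$. This costs at most two edges per point and leaves at most two positions. Join an off-axis representative with trivial stabilizer to the three far points of $\langle r\rangle a$, which are non-collinear.

Join any other representative $x$ to $rx$ and to one far point $ga$, $g\in\langle r\rangle$. The first join costs one edge per point. The second costs at most two. This is clear if $|\Gamma_x|=2$. If $|\Gamma_x|=4$, then $|\Gamma_a|=4$ by the minimality of $B$, so the horizontal reflection fixes both ends.

The first length gives the distance of $x$ from the axis. The stabilizer places $x$ in a known vertical plane through the axis, or in the plane $z=0$. The distance to the off-axis point $ga$ then leaves at most four positions. This completes the proof of Lemma 3.1. $\square$

**Spare edges.** We record one more property for Appendix B. Every skeleton edge meeting $B$ has length at least $\rho$, because its other end is on the axis or differs in azimuth by at least $\pi/2$.

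A *spare orbit* is an edge orbit of the type listed in Table 2. A chord joins $a$ to $r^ja$ with $1\le j<q/6$ and adds $n$ edges. A mirror edge joins $a$ to its reflection in a vertical mirror of $\Gamma$ at an azimuth in $(\theta,\theta+\pi/6)$, and adds $n/2$ edges. There are at least $q/6-1$ spare orbits, with distinct lengths, all smaller than $\rho$. By Table 2, the core has at most $3|K|$ edges after one of them is added.

## B Replacing the Tags by Edges

### B.1 Boundedly Many Orbits Have a Bounded Description

For a union of orbits $Y\supseteq K$, let $\Lambda(Y)$ be the multiset of triples $(f_x,f_y,\|x-y\|)$ over the ordered pairs of points of $Y$ that are adjacent in $\mathrm{Sk}(X)$.

**Lemma B.1.** *For every $k$ there are an integer $M(k)$ and a decoding procedure with the following property. Let $Y\supseteq K$ consist of at most $k$ orbits, some of which may be marked. Then there is $\mu\in\{1,\dots,M(k)\}$ such that the procedure recovers from $(\Lambda(Y),\mu)$ the action of $\Gamma$ and the representatives of $Y$ in the base frame, with their records and marks.*

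*Proof.* At most $5k$ lengths and $k$ features occur in the records of $Y$, and all of them appear in $\Lambda(Y)$. Let $\mu$ encode the marks and the records, with each length and feature replaced by its rank among the distinct values in $\Lambda(Y)$.

If $q\ge12$, then $\langle r\rangle$ acts freely on ordered pairs with an off-axis point. Hence $|\Lambda(Y)|=\alpha q+\beta$ with integers $1\le\alpha\le24k$ and $0\le\beta\le4k^2$. Including $\alpha$ and $\beta$ in $\mu$ determines $q$. The number of possible descriptions depends only on $k$, and Lemma 3.1(3) finishes the proof. $\square$

We fix the constants
$$P=75000,\qquad J=1000,\qquad N=10^{70},\qquad k_1=5+64(N+3),$$
$$k_0=k_1+N\big(M(k_1)+201\big),\qquad m_0=4k_0\big(12k_0+6M(k_0)+6\big).$$

### B.2 Clouds with at Least $k_0$ Orbits

We work in the base frame and order points by their coordinates. A point is determined by its distances to an ordered non-collinear triple together with its *side*, the bit saying whether the associated determinant is nonnegative. A point on the line of a collinear triple is determined by the distances alone.

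**Classes and anchors.** Partition the non-core representatives into at most 64 *classes* by their stabilizers. If $x\ne y$ lie in one class, joining them adds a perfect matching between $\Gamma x$ and $\Gamma y$. Degrees and edge counts can therefore be computed on representatives.

In each class with at least three members, choose three *anchors*, non-collinear unless the whole class is collinear. Call the core orbits and the anchor orbits *special*. There are fewer than 200 of them.

**Choosing hubs.** In each class, repeat the following while at least $N$ non-anchor members are unused. Let $W$ consist of the first $N$ of them. Order quadruples colexicographically, that is, by comparing their largest members first.

- If $W$ contains four points with no three collinear, let the hubs $u_1<\dots<u_4$ be the first such quadruple. The block is of *general kind*.
- Otherwise all but at most one point of $W$ lie on a line. Let the hubs be the first four points of $W$ on it, and choose the leaves on it as well. The block is of *collinear kind*.

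To justify the second case, take a line containing at least three points of $W$. If two points of $W$ lay off it, at most one of its points would be collinear with them. Two other points of the line would then complete a quadruple of general kind.

**Choosing leaves.** There are at least $N-5$ candidates $y\in W$. For each $i$, note how many of the three entries that the anchors would contribute to the star of $u_i$ are strictly smaller than $(\|u_i-y\|,f_y)$. Note also the side of $y$ with respect to the three hubs other than $u_i$. These data take at most $4^4\cdot2^4=4096$ values. Keep a largest group with equal data and sort it by its entries at $u_1$.

Since $(N-5)/4096>(1.1\cdot10^8)^8$, three applications of Theorem 2.2 give a sequence $y_1,y_2,\dots$ of length $1.1\cdot10^8$ whose entries at each of the four hubs are weakly monotone.

The *code* of $u_i$ lists:

- its class and the kind of its block;
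- the order in which the three anchor entries and the run of leaf entries appear in its sorted star;
- its side with respect to the anchors;
- the direction of monotonicity at $u_i$;
- the side of the leaves with respect to the other three hubs.

There are at most $64\cdot2\cdot24\cdot2^3<P/3$ codes. We represent them by distinct multiples of 3 in $[0,P)$, and write $c_i$ for the code of $u_i$. The leaves of the block are $y_1,\dots,y_S$, where
$$S=\tfrac13(c_1+c_2+c_3+c_4+4JP)-4<1.1\cdot10^8.$$
The hubs and leaves are now declared used.

When the process ends, let $Y$ be the union of all orbits that contain no hub or leaf. It has at most $k_1$ orbits. Let $\mu\le M(k_1)$ be its description from Lemma B.1, with the anchors marked. By the choice of $k_0$, there are at least $\mu+201$ blocks.

**Wiring.** Keep the skeleton edges inside $Y$ and delete all others. Join every hub to the three anchors of its class. This fixes the degrees of all special nodes.

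The *band* of a node of degree $\delta$ is $\lfloor\delta/P\rfloor$. Choose $j_0<j_1$ in $\{1,\dots,202\}$ so that no special node lies in any of the bands $J\pm j_0$, $J\pm j_1$. This is possible because each special orbit excludes at most one value. Set $j=j_1$ in the first $\mu+100$ blocks and $j=j_0$ in the others. In each block put
$$\delta_i=c_i+(J+\varepsilon_ij)P,\qquad s_i=S+3-\delta_i,\qquad\varepsilon=(1,1,-1,-1).$$
Then $\sum_i\delta_i=3S+12$, so $\sum_is_i=S$. Moreover $s_i\ge(J/3-j-1)P>0$.

Cut $y_1,\dots,y_S$ into consecutive intervals of lengths $s_1,\dots,s_4$. Join each leaf in the $i$th interval to the three hubs other than $u_i$. The degree of $u_i$ is then $3+S-s_i=\delta_i$.

**Lemma B.2.** *This graph is connected and has at most $3m-6$ edges. Among clouds treated in this section, its multiset of untagged stars determines $X$ up to isomorphism.*

*Proof.* By Lemma 3.1(1), the graph on $Y$ is connected and has at most $3|Y|-6$ edges. Each point of a hub orbit adds three edges to $Y$, and each point of a leaf orbit adds three edges to hub orbits. This proves the first assertion. We reconstruct $X$ in five stages.

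*Finding the hub stars and $\mu$.* The star of a hub gives its code as the degree modulo $P$. The code gives its class, its three anchor distances, and its side. Hence different hub orbits have different stars.

Every node outside the hub orbits and special orbits has degree at most 6. So a positive band contains more than 200 distinct stars exactly when it is one of $J\pm j_0$, $J\pm j_1$. These four bands contain all hub stars and no others. The highest contains $2(\mu+100)$ distinct stars, which reveals $\mu$.

*Recovering $Y$.* The stars give the multiset of triples $(f_x,f_y,\|x-y\|)$ over all ordered adjacent pairs. Every edge not inside $Y$ has exactly one end in a hub orbit. Subtracting the triples of the hub stars and their reversals, with multiplicity, leaves $\Lambda(Y)$. Lemma B.1 now gives $\Gamma$, $Y$, and the anchors in the base frame.

*Locating the hubs.* Each distinct hub star gives the feature of one hub and, through its anchor distances and side, its coordinates.

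*Grouping the hubs into blocks.* Fix a class and a kind. When a block was formed, $W$ was an initial segment of the unused members. Its hubs were therefore the colexicographically first quadruple of that kind among *all* unused non-anchor members, which included the hubs of all later blocks. So we recover the blocks in order by repeatedly removing, from the hubs whose codes have this class and kind, the first quadruple of this kind.

*Locating the leaves.* The four degrees of a block give $S$ and $s_1,\dots,s_4$, and hence the indices $t$ for which $y_t$ is adjacent to $u_i$. Remove the anchor entries from the star of $u_i$ and sort the rest in the direction stated in its code. By monotonicity, this assigns to each such $t$ the entry $(\|u_i-y_t\|,f_{y_t})$. Ties cause no ambiguity, since tied entries are equal. Each leaf now has a known feature, three known distances, and a known side, so it is determined.

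Applying $\Gamma$ to the representatives gives $X$. $\square$

### B.3 Large Clouds with Fewer than $k_0$ Orbits

Here $|\Gamma|>m_0/k_0>120$. Thus $q\ge12$, and $|\Gamma|\le4q$ gives
$$q>12k_0+6M(k_0)+6.$$
In particular there are more than $M(k_0)$ spare orbits.

Put $\Lambda=\Lambda(X)$, and consider $\nu=1,\dots,M(k_0)$ in turn. If the procedure of Lemma B.1 decodes $(\Lambda,\nu)$ to a core with at least $M(k_0)$ spare orbits, let $\lambda_\nu$ be the smallest of their lengths not assigned to an earlier index. Otherwise leave $\lambda_\nu$ undefined. The defined values are distinct and depend only on $\Lambda$.

Let $\mu$ be the description of $X$ itself. Then $\lambda_\mu$ is defined. The OSkel graph is $\mathrm{Sk}(X)$ together with the spare orbit of length $\lambda_\mu$.

**Lemma B.3.** *This graph is connected and has at most $3m$ edges. Among clouds treated in this section, its multiset of untagged stars determines $X$ up to isomorphism.*

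*Proof.* The first assertion follows from Lemma 3.1(1) and the last paragraph of Appendix A.

The joins in Table 2 and the spare orbit give each point of $B$ at least three and at most six neighbors. Let $O$ be another off-axis orbit, with $e$ edges to $B$. Its points have degree at most $e/|O|+2\le e/n+2$, whereas the points of $B$ have degree at least $e/n+3$. Since $e/n\le3|O|/n\le12$, the degree on $B$ is at most $12k_0$. The points of $\Gamma p$ have degree at least $q>12k_0$, and the other axis points have degree at most two.

The stars of $B$ are therefore those with the largest degree not exceeding $12k_0$. Their shortest entries are exactly the spare edges, since only these are shorter than $\rho$. This reveals $\lambda_\mu$. Both ends of a spare edge lie in $B$, so deleting these entries gives $\Lambda$. From $\Lambda$ we compute all $\lambda_\nu$, identify $\mu$, and apply Lemma B.1. $\square$

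## C Remaining Proofs and Additional Details

**Canonical pose and running time.** Center $X$ at its centroid, and let $U$ be the set of directions of its nonzero points. We condense $U$ by the method of Kim & Rote (2016). While $|U|>20$, apply the first applicable rule.

1. If $U$ is coplanar, replace it by the two unit normals of its plane.
2. If the vertices of $\operatorname{conv}U$ have different degrees, keep a smallest degree class.
3. Otherwise replace $U$ by the outer normals of a smallest class of faces with equally many sides.

Ties are broken by the degree or the number of sides. In rule 3 all degrees are equal and at most five, so there are at most $2+3|U|/2$ faces. These do not all have the same number of sides, as Euler's formula would then force $|U|\le20$. Each round thus shrinks $U$ by a factor of at least $5/4$. A hull costs $\mathcal O(|U|\log|U|)$ (Preparata & Hong, 1977), so the total cost is $\mathcal O(m\log m)$.

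For each remaining direction and each sense of rotation about it, group the off-axis points by azimuth. Describe a group by its sorted triples (height, distance to the axis, feature) and the angular gap to the next group. Sort the descriptions to replace them by ranks, and find the least cyclic shift of the resulting word in linear time (Booth, 1980). Place the first group of that shift at azimuth zero. Tied shifts give the same coordinates.

This yields at most 40 poses, and we take the one with the least sorted list of coordinates and features. Every choice is equivariant, so the result depends only on the isomorphism class. For non-collinear $X$, the frames producing this list give the elements of $\Gamma$, and a further deterministic change of frame makes $\Gamma$ standard. By the classification, $\Gamma$ has boundedly many generators, and their permutations of $X$ are found by sorting.

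Steps 2 and 3 need sorting, a bounded number of convex hulls, and constant work per orbit, edge, and block. The total cost is $\mathcal O(m\log m)$.

*Proof of Proposition 3.2.* A collinear cloud receives a connected graph with at most $m\le3m-6$ edges. The other cases are Lemmas 3.1(1), B.2, and B.3. $\square$

*Proof of Proposition 3.3.* Let $X$ consist of all permutations of $(\pm1,\pm1,\pm(1+\sqrt2))$. Obtain $X'$ by rotating the four points of height $1+\sqrt2$ by $\pi/4$ about the vertical axis. Both clouds have centroid $0$ and lie on the same sphere about it. Their projections are therefore well defined and distinct, and their SCHull graphs are the edge graphs of their convex hulls. Since $X=-X$ and $X'\ne-X'$, they are not isomorphic.

Each hull is a regular octagonal prism between heights $-1$ and $1$, capped by two square cupolas. The hulls agree on $\{z<1\}$, and the rotation by $\pi/4$ matches them on $\{z>-1\}$. So every vertex of $X'$ has the same incident lengths and dihedral angles as some vertex of $X$. As $X$ is vertex-transitive, all 48 nodes have the same node attribute and the same multiset of edge attributes. By induction they share one feature at every depth, and the two readouts agree. $\square$

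*Proof of Theorem 3.4.* The output of $F$ determines the multiset of stars and the number $m$. It suffices to reconstruct the cloud from these.

*Part 1.* Let $m\ge m_0$. The graph of a collinear cloud has at most three nodes of degree greater than one, whereas the graphs of Sections B.2 and B.3 have more. For a collinear cloud, the nodes of degree greater than two are the one or two endpoints used in the construction. If there is one, its star lists all other points. If there are two, the longest entry in the star of either gives the other endpoint, the remaining entries give half of the cloud, and symmetry gives the rest.

For a non-collinear cloud, count the distinct stars of degree greater than six. In Section B.3 they all belong to the core, so there are at most five. In Section B.2 there are more than five. The stars thus determine which construction was used, and Lemma B.2 or B.3 recovers $X$.

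*Part 2.* By part 1, assume $m<m_0$. A generic cloud has pairwise distinct distances. Each edge length therefore occurs in exactly two stars, and the stars determine the graph with its lengths and features. For $m\le4$ this graph is complete. For $m\ge5$, the group $\Gamma$ is trivial, and the base consists of the three nodes of degree greater than three. It lies in a supporting plane of $X$, and every other point is adjacent to all three base points. The lengths determine $X$ up to a reflection of the whole cloud.

*Part 3.* For a collinear cloud, the tags identify the case and the endpoints, and we proceed as in part 1. Otherwise Lemma 3.1(2) gives $q$ and the records. Lemma 3.1(3) gives $\Gamma$ and the representatives, and $X$ is the union of their orbits. $\square$

*Proof of Proposition 3.7.* Suppose otherwise. Then a fixed edge set $\mathcal E$ with $|\mathcal E|\le3m-7$ is assigned on a set $A\subset\mathbb R^{3m}$ of positive measure. The map to the squared lengths on $\mathcal E$ is polynomial, so outside a null set it has locally constant rank, at most $3m-7$. By the constant rank theorem and Fubini's theorem, some local fiber, a manifold of dimension at least 7, meets $A$ in a set of positive measure in that manifold.

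An isomorphism class is a finite union of manifolds of dimension at most 6. So this fiber contains two non-isomorphic clouds of $A$. They have the same graph and the same lengths, and hence the same output, a contradiction. $\square$

*Proof of Proposition 3.8.* Place two regular $(m/2)$-gons, centered at the origin, in orthogonal planes of $\mathbb R^4$. A connected graph contains an edge between them. The polygons can be rotated independently by symmetries of the cloud, so equivariance forces all $m^2/4$ edges between them. $\square$
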